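# The Bit Complexity of Decentralized Bilevel Optimization with Few Upper-Level Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bilevel problems tune a few parameters of a large model whose training data are spread over a network. Existing decentralized methods exchange model-sized vectors in every iteration, and their guarantees depend on the network through its spectral gap $1-\lambda$. We determine how much of this communication is necessary, on every connected graph and up to logarithmic factors, when the upper-level dimension is polylogarithmic. Under the assumptions of Zhang, Thai, Wu and Gao, reaching $\|\nabla F\|^2\le\epsilon$ takes $\tilde\Theta(d_y\mathcal M_2\,\epsilon^{-3/4})$ bits in total. Here $d_y$ is the lower-level dimension, and $\mathcal M_2$ is defined by the $k$-means costs of the graph. On the worst $K$-worker graph with a given gap, this is $\tilde\Theta(d_yK^{-1/4}(1-\lambda)^{-1/8}\epsilon^{-3/4})$ bits per worker. The lower bound holds for arbitrary randomized protocols with unlimited local computation. We also settle every higher order $p$ of lower-level smoothness, where $\ell_p$-clustering replaces $k$-means.

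## 1 Introduction

Choosing regularization strengths, loss weights or data-mixture proportions leads to bilevel problems with a small upper level and a large lower level. When the data belong to $K$ workers on a connected graph, the problem is

$$\min_{x\in\mathbb R^{d_x}}F(x)=\frac1K\sum_{k=1}^Kf^{(k)}(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1K\sum_{k=1}^Kg^{(k)}(x,y).\tag{1}$$

Zhang, Thai, Wu and Gao [1] solve (1) without a bound on heterogeneity. In their DSVRBGD algorithms, each worker communicates $O\big((d_x+d_y)/(K\epsilon^{3/2}(1-\lambda)^4)\big)$ numbers. Their step size requires $K=O(\epsilon^{-1/2})$, so this bound never falls below order $d_y/\epsilon$. They remark that the dependence on $\epsilon$ and on $1-\lambda$ can be improved. Two obstacles stand in the way of finding the limit.

**Counting iterations does not count bits.** The assumptions of [1] give $\nabla_2g^{(k)}$ one more derivative than $\nabla f^{(k)}$. Hence $y^*$ can be predicted over distances on which $\nabla F$ cannot, and most iterations might need no model-sized message. Oracle lower bounds do not rule this out. *How many bits must an arbitrary protocol send?*

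**Prediction interacts with the network.** Consulting few workers saves traffic, but a newly sampled worker does not hold the current predictor, and reaching a remote worker takes many links. The bound of [1] has a linear speedup in $K$, and its poor dependence on $1-\lambda$ is attributed to the handling of the Hessian-inverse-vector product. *What is the true speedup, and which property of the graph governs it?*

**Table 1.** Average communication per worker under the assumptions of [1], in the regime of Corollary 1. Logarithmic factors are omitted.

| Result | Network | Communication |
|---|---|---|
| MA-DSBO [2] | gap dependence unspecified | $d_y\epsilon^{-2}$ |
| DSVRBGD [1] | gap $1-\lambda$, $K=O(\epsilon^{-1/2})$ | $d_yK^{-1}(1-\lambda)^{-4}\epsilon^{-3/2}$ |
| SPABA [3], workers as components | star | $d_yK^{-1/2}\epsilon^{-1}$ |
| **Upper and lower bound (this paper)** | every graph | $d_y\mathcal M_2K^{-1}\epsilon^{-3/4}$ |
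| **Upper and lower bound (this paper)** | worst graph with gap $1-\lambda$ | $d_yK^{-1/4}(1-\lambda)^{-1/8}\epsilon^{-3/4}$ |

This paper answers both questions when $d_x$ is small.

- We prove a lower bound on every connected graph, with no restriction on what messages contain or how they are computed.
- We give a protocol that matches it. Small groups of workers hold accurate, short-lived models of $y^*$, and large groups hold coarse, long-lived ones.
- We treat every smoothness order $p\ge2$. The optimal exponents of $1/\epsilon$, $1/K$ and $1/(1-\lambda)$ are $\frac{p+1}{2p}$, $\frac1{2p}$ and $\frac1{4p}$.

## 2 Related Works

### 2.1 Bilevel Optimization

The standard regularity estimates for (1) go back to [4]. For sums of $K$ components, [3, 5] use $\tilde O(K+\sqrt K/\epsilon)$ component evaluations. Peng, Tang and Jia [6] prove that this count is optimal under individual smoothness. Theorem 1 shows that the number of model-sized messages can be polynomially smaller. Reusing derivative information across iterations was developed for Hessians in [7] and applied to bilevel computation in [8].

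### 2.2 Lower Bounds for Decentralized Optimization

Lower bounds on rounds [9, 10] and on time under bandwidth limits [11] restrict algorithms to prescribed oracle operations. The unrestricted bit bounds of [12, 13] for convex minimization are logarithmic in $1/\epsilon$, and the nonconvex bound of [13] concerns global minimization. Hard functions that hide a long descent path are classical [14, 15] and are now known in fixed dimension [16], but they bound queries. We know of no published tight bit bound for (1) on general graphs.

## 3 Preliminaries

Fix an integer $p\ge2$ and a number $\ell\ge2$. Constants depend only on $p$ and $\ell$. Write $G_k=\nabla_2g^{(k)}$.

**Assumption 1.** Each $g^{(k)}(x,\cdot)$ is $1$-strongly convex.

**Assumption 2.** Each $\nabla f^{(k)}$ is $\ell$-Lipschitz, and $\|\nabla_2f^{(k)}\|\le\ell$.

**Assumption 3.** Each $G_k$ and its derivatives in $(x,y)$ up to order $p-1$ are $\ell$-Lipschitz in operator norm.

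**Assumption 4.** $F(0)-\inf F\le1$ and $\|y^*(0)\|\le1$.

**Remark 1.** For $p=2$, Assumptions 1–3 are those of [1] with normalized constants. Our hard instances have no sampling noise, so the lower bound also applies to the stochastic setting of [1].

**Protocols.** The $K\ge2$ workers know the graph and their own functions, and share random coins. In synchronous rounds they send bit strings to neighbors. A message of $b\ge1$ bits in round $t$ costs $b+\log_2(Kt)$. The second term pays for a header, so that timing is not a free channel. The *cost* of a protocol is its worst-case total over all links. A protocol *solves* (1) if, on every instance satisfying Assumptions 1–4, a designated worker outputs $x$ with $\|\nabla F(x)\|^2\le\epsilon$ with probability at least $0.9$. By Markov's inequality, a guarantee in expectation implies this after rescaling $\epsilon$.

**The graph parameter.** With $C$ ranging over nonempty sets of workers, define

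$$\mathrm{cl}_p(n)=\min_{|C|\le n}\Big(\frac1K\sum_k\mathrm{dist}(k,C)^p\Big)^{1/p},\qquad\mathcal M_p=\max_{1\le n\le K}n^{1-\frac1{2p}}\,\mathrm{cl}_p(n).$$

We assume $\epsilon\le1/2$ and put $\Lambda=\log_2(Kd_xd_y/\epsilon)$. A tilde on $O$, $\Omega$ or $\Theta$ hides factors $\Lambda^{O(1)}$, and $\lesssim$ hides factors $(d_x\Lambda)^{O(1)}$. A bar denotes the average over workers.

## 4 A Multilevel Protocol for Decentralized Bilevel Optimization

### 4.1 Estimation of the Hypergradient

Let $\mathcal L_k(x,y,z)=f^{(k)}(x,y)-\langle z,G_k(x,y)\rangle$ and $b_k=\nabla_y\mathcal L_k$. The Hessian-inverse-vector product $z^*(x)$ solves $\bar b(x,y^*(x),z)=0$. For every $z$ we have $F(x)=\bar{\mathcal L}(x,y^*(x),z)$.

Put $e=\sqrt\epsilon/(d_x\Lambda)^{C_0}$ for a large constant $C_0$. Let $R_j=2^{-j}$, and let $J$ be the largest index with $R_J^p\ge e$. Let
$$\mathcal N=\{\alpha/p:\alpha\in\mathbb Z_{\ge0}^{d_x},\ \|\alpha\|_1\le p-1\}.$$

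A *level-$j$ model* consists of a center $c_j$, a vector $z_j$ with $\|z_j\|\le\ell$, and a vector $y_{j,\nu}$ at each point $x_{j,\nu}=c_j+R_j\nu$, $\nu\in\mathcal N$. Let $I_j$ denote interpolation at these points by polynomials of degree less than $p$. A worker that receives the model can compute

$$\hat y_j=I_j(y_{j,\nu}),\qquad U_j^k=I_j\big(G_k(x_{j,\nu},y_{j,\nu})\big),$$
$$b_j^k=b_k(c_j,y_{j,0},z_j),\qquad F_j^k(x)=\mathcal L_k(x,\hat y_j(x),z_j).$$

A worker with two consecutive models can also compute

$$D_j^k=F_{j+1}^k-F_j^k-\langle b_j^k,\hat y_{j+1}-\hat y_j\rangle+\langle z_{j+1}-z_j,U_j^k\rangle.\tag{2}$$

Let $\mathrm{Avg}_j$ be the sampled average of Lemma 3 with $\tau=(d_x\Lambda)^{C_1}R_j^p/e$ and $\xi=C_1d_x\Lambda$, where $C_1$ is a large constant. The hypergradient estimate is

$$v(x)=\nabla\bar F_0(x)+\sum_{j<J}\mathrm{Avg}_j\big[\nabla D_j^k(x)\big].\tag{3}$$

### 4.2 The Protocol

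The root worker of Lemma 3 stores the models, a polynomial $\hat U_j\approx\bar U_j$ and a vector $\hat b_j\approx\bar b_j$ for each level. To build level $j+1$ it uses the following estimates, with a fresh sample in every call:

$$\tilde G(x,y)=\hat U_j(x)+\mathrm{Avg}_j[G_k(x,y)-U_j^k(x)],\qquad\tilde b(x,y,z)=\hat b_j+\mathrm{Avg}_j[b_k(x,y,z)-b_j^k].$$

**Building level $j+1$.**

1. At each new point $x_{j+1,\nu}$, start from the value of $\hat y_j$ and repeat $y\leftarrow y-\tilde G/\ell$ for $O(\Lambda)$ steps. This gives $y_{j+1,\nu}$.
2. At $(c_{j+1},y_{j+1,0})$, start from $z_j$ and repeat $z\leftarrow\mathcal P(z+\tilde b/\ell)$ for $O(\Lambda)$ steps. This gives $z_{j+1}$. As in [1], $\mathcal P$ projects onto $\|z\|\le\ell$.
3. Set $\hat U_{j+1}=I_{j+1}(\tilde G(x_{j+1,\nu},y_{j+1,\nu}))$ and $\hat b_{j+1}=\tilde b(c_{j+1},y_{j+1,0},z_{j+1})$.
4. Draw the sample for the $j$-th term of (3) and send it both models. Keep this sample until level $j+1$ is rebuilt.

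Level $0$ is built by steps 1–3 with averages over all workers, starting from $y=z=0$.

**Algorithm 1.** Start at $x=0$, and let $\eta\in(e/2,e]$ be a power of two. For $t=0,1,\dots,\lceil4/(\eta\sqrt\epsilon)\rceil$:

1. For $j=0,\dots,J$ in order, rebuild level $j$ with center $x$ if $R_j/\eta$ divides $t$.
2. Broadcast $x$ and collect $v=v(x)$ along a spanning tree.
3. If $\|v\|\le\sqrt\epsilon/2$, output $x$. Otherwise set $x\leftarrow x-\eta v/\|v\|$.

**Key features.** Vectors of dimension $d_y$ travel only during rebuilds. Each $z_j$ is constant over the life of its model, although $z^*$ is merely Lipschitz.

## 5 Complexity Analysis

### 5.1 Communication Complexity

**Theorem 1.** If $K\le1/\epsilon$, then on every connected graph Algorithm 1 solves (1) at cost
$$(d_x\Lambda)^{O(1)}\Big(d_y\,\mathcal M_p\,\epsilon^{-\frac{p+1}{2p}}+K/\epsilon\Big).$$

**Theorem 2.** There is a constant $C$ such that the following holds whenever $d_x\ge C\Lambda^2$, $d_y\ge\Lambda^C$ and $K\Lambda^C\le1/\epsilon$. On every connected graph, every protocol that solves (1) has cost
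$$\tilde\Omega\Big(d_y\,\mathcal M_p\,\epsilon^{-\frac{p+1}{2p}}\Big).$$
The hard instances have $\nabla_{22}^2g^{(k)}=I$ for all $k$.

**Corollary 1.** Suppose in addition that $d_x\le\Lambda^{O(1)}$ and $d_y\ge\epsilon^{-1/2}$. Then the optimal cost on every connected graph is $\tilde\Theta\big(d_y\mathcal M_p\epsilon^{-\frac{p+1}{2p}}\big)$.

**Corollary 2.** In the same regime, let $K^{-2}\le1-\lambda\le1$. Consider all $K$-worker graphs that support a symmetric doubly stochastic matrix with spectral gap at least $1-\lambda$. The largest optimal cost per worker among them is
$$\tilde\Theta\Big(d_y\,K^{-\frac1{2p}}\,(1-\lambda)^{-\frac1{4p}}\,\epsilon^{-\frac{p+1}{2p}}\Big).$$

The theorems are proved in Appendices B and C. Lemma 2(a) gives $K=O(\mathcal M_p\epsilon^{-1/(2p)})$, which absorbs the term $K/\epsilon$ and yields Corollary 1. Corollary 2 then follows from Lemma 2(b).

**Remark 2.** The upper bound allows heterogeneous Hessians, while the lower bound uses identity Hessians. In this regime, inverting the global Hessian therefore adds at most logarithmic factors to the worst-case cost, on any topology.

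### 5.2 Key Challenges and Novelties

**Corrections must be small at every worker.** The hierarchy follows multilevel Monte Carlo for parametric integration [17], and the use of $\mathcal L_k$ is an adjoint correction [18]. That correction makes $\nabla(F_{j+1}^k-F_j^k)$ small only on average, which does not help sampling. The two extra terms in (2) make it of order $R_j^p$ at every worker, and their own averages are negligible.

**A short output cannot certify many independent subproblems.** We chain $N$ secret passwords so that every stationary point displays the last one. A multiscale clock reuses $O(\Lambda^2)$ coordinates for the entire chain. Each link of the chain is spread over $n$ clusters as weak hints, in the manner of dense weak hiding [6]. A cluster can find its hint only from a long key displayed in $y^*(x)$.

Suppose the clusters contain a fraction $\mu$ of the workers. The key then needs amplitude about $\sqrt{\epsilon n}/\mu$. Assumption 3 allows a new key each time $x$ moves by the $p$-th root of that amplitude, along a path of length about $\epsilon^{-1/2}$. Carrying each key over distance $r$ to every cluster gives a total of
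$$d_y\cdot r\mu^{1/p}n^{1-\frac1{2p}}\cdot\epsilon^{-\frac{p+1}{2p}}.$$
The middle factor is the source of $\ell_p$-clustering.

The proof borrows summation over cuts [19], region growing [20], variables that copy one party's input for the other [21], and a sharing gadget from [22]. The information argument uses the conditioning of [23] and is in the spirit of [24].

## 6 Examples

The experiments of [1] use rings, tori and random graphs. Take $p=2$ and the regime of Corollary 1.

- **Ring.** Here $\mathrm{cl}_2(1)=\Theta(K)$, so $\mathcal M_2=\Theta(K)$ by Lemma 2. The cost per worker is $\tilde\Theta(d_y\epsilon^{-3/4})$, with no speedup.
- **Complete graph or dense random graph.** The diameter is bounded, with high probability in the random case, so $\mathcal M_2=\Theta(K^{3/4})$. The speedup is $K^{1/4}$.
- **Square torus.** Here $\mathrm{cl}_2(n)=O(\sqrt{K/n})$, so again $\mathcal M_2=\Theta(K^{3/4})$. The torus is as cheap as the complete graph, although its gap is of order $1/K$.

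## 7 Future Work

The bounds differ by a polynomial in $d_x$, and the lower bound does not cover constant $d_x$. We have optimized total bits only. Algorithm 1 uses a root and knowledge of the graph, and loads links unevenly. With stochastic oracles, our analysis uses far more samples than DSVRBGD. Whether the optimal bit count is compatible with the sample complexity of [1] remains open.

## 8 Conclusion

With few upper-level variables, the communication complexity of (1) is determined by how well the graph can be clustered. Under the assumptions of [1], its exponents $3/2$ for accuracy and $4$ for the spectral gap can be reduced to $3/4$ and $1/8$. The resulting bound has speedup $K^{1/4}$ and is optimal up to logarithmic factors.

## References

1. Y. Zhang, M. T. Thai, J. Wu, H. Gao. On the communication complexity of decentralized stochastic bilevel optimization. arXiv:2311.11342.
2. X. Chen, M. Huang, S. Ma, K. Balasubramanian. Decentralized stochastic bilevel optimization with improved per-iteration complexity. ICML, 2023.
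3. T. Chu, D. Xu, W. Yao, J. Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. ICML, 2024.
4. S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.
5. Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538.
6. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
7. N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
8. S. Yang, C. Liu, L. Chen, J. C. S. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431.
9. H. Sun, M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. arXiv:1804.02729.
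10. Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.
11. A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
12. J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
13. D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
14. S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.
15. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
16. W. Ou. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
17. S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. J. Complexity, 1999.
18. N. Pierce, M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. SIAM Review, 2000.
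19. A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. FOCS, 2014.
20. B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.
21. Y. Babichenko, A. Rubinstein. Communication complexity of Nash equilibrium in potential games. FOCS, 2020.
22. M. Göös, T. Pitassi. Communication lower bounds via critical block sensitivity. STOC, 2014.
23. B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.
24. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
25. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
26. A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.

## A Useful Lemmas

In this appendix, $a=1-\frac1{2p}$ and $J_0=\lceil\log_2K\rceil+1$.

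**Lemma 1.**

(a) The maps $y^*$ and $G_k^*(x)=G_k(x,y^*(x))$ have $O(1)$-Lipschitz derivatives of orders $0,\dots,p-1$. The maps $z^*$ and $\nabla F$ are $O(1)$-Lipschitz, and $\|z^*\|\le\ell$.

(b) There is $Q=O(d_x^p)$, $Q\ge1$, such that the interpolant $q$ of any data of norm at most $1$ on $c+R\mathcal N$ satisfies $\|q\|+R\|\nabla q\|\le Q$ on the ball $B(c,2R)$.

*Proof.* For (a), differentiate $\nabla y^*=-(\nabla_y\bar G)^{-1}\nabla_x\bar G$ repeatedly, using $\|(\nabla_y\bar G)^{-1}\|\le1$. Then use $z^*=(\nabla_y\bar G)^{-1}\nabla_2\bar f$ and $\nabla F=\nabla_x\bar{\mathcal L}(x,y^*,z^*)$.

For (b), rescale to $c=0$ and $R=1$. Newton's formula writes $q(x)=\sum_\alpha\Delta^\alpha\prod_i\binom{px_i}{\alpha_i}$, where the forward differences satisfy $\|\Delta^\alpha\|\le2^p$. There are $O(d_x^{p-1})$ terms, each with bounded value and gradient. ∎

**Lemma 2.**

(a) $\Omega(K^a)\le\mathcal M_p\le(2K)^a\,\mathrm{diam}^{1-a}$.

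(b) Among the graphs of Corollary 2, the largest $\mathcal M_p$ is $\tilde\Theta(K^a(1-\lambda)^{-1/(4p)})$.

*Proof.* (a) For the lower bound take $n=\lfloor K/2\rfloor$. For the upper bound, take a maximal set of workers at pairwise distance greater than $2\lfloor K/n\rfloor$. Their balls of radius $\lfloor K/n\rfloor$ are disjoint, so by connectivity there are at most $n$ of them. Hence $\mathrm{cl}_p(n)\le\min\{\mathrm{diam},2K/n\}$.

(b) A rescaled Chebyshev polynomial of degree $O(J_0/\sqrt{1-\lambda})$ equals $1$ at $1$ and has modulus below $1/K$ on $[-\lambda,\lambda]$. Applied to the mixing matrix, it gives a matrix with positive entries. Its degree therefore bounds the diameter, and (a) gives the upper bound.

For the lower bound let $r=\max\{1,\lfloor(32(1-\lambda))^{-1/2}\rfloor\}$. If $r=1$, take the complete graph. Otherwise form $n=\lfloor K/r\rfloor$ paths of $r$ to $2r$ workers each, and join their first vertices in a clique. Let $L$ be the Laplacian with weight $1$ on path edges and $1/n$ on clique edges. If $\varphi_0$ is the mean of a vector $\varphi$ over the clique, Cauchy–Schwarz along the paths gives
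$$\sum_k(\varphi_k-\varphi_0)^2\le8r^2\varphi^\top L\varphi.$$
Since $L\preceq4I$, the matrix $I-L/4$ has gap at least $1/(32r^2)$. For $n\ge2$, any $\lfloor n/2\rfloor$ centers miss half of the paths. For $n=1$ the graph is a path. In both cases $\mathcal M_p=\Omega(rn^a)=\Omega(K^ar^{1/(2p)})$. ∎

**Lemma 3 (sampling).** There is a root worker with the following property. For all $\tau,\xi\ge1$ there is a random weighted sum $\mathrm{Avg}$ over workers such that:

- For fixed vectors with $\|u_k\|\le1$, we have $\|\mathrm{Avg}[u_k]-\bar u\|\le1/\tau$ except with probability $O(J_0e^{-\xi})$.
- The sampled workers are always joined to the root by a tree with $\tilde O(\mathcal M_p\tau^{1/p}\xi^{1/(2p)})$ edges.

*Proof.* Let $C_i$ attain $\mathrm{cl}_p(2^i)$, and let $C_0$ consist of the root. Put $\gamma(k)=\max_i2^{ia}\mathrm{dist}(k,C_i)$. Then $\gamma\le K^2$, and the average of $\gamma^p$ is at most $J_0\mathcal M_p^p$. Split the workers into $A=O(J_0)$ strata, $V_0=\{\gamma\le1\}$ and $V_s=\{2^{s-1}<\gamma\le2^s\}$. Their fractions $\mu_s$ satisfy $2^s\mu_s^{1/p}=\tilde O(\mathcal M_p)$.

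Ignore $V_s$ if $\mu_sA\tau\le1$. Otherwise draw $n_s=\lceil8\xi(\mu_sA\tau)^2\rceil$ independent uniform workers from it, each with weight $\mu_s/n_s$. By [25], the mean of $n$ independent vectors of norm at most $1$ deviates from its expectation by more than $t$ with probability at most $2\exp(-nt^2/8)$. So each stratum contributes error at most $1/(A\tau)$, except with probability $2\exp(-\xi)$.

Let $I=\lceil\log_2n_s\rceil$, and join each sampled worker to its nearest center in $C_I$. For $i=I,\dots,1$, consider each center of $C_i$ that is nearest to some $k\in V_s$. Choose one such $k$, and join that center to the center of $C_{i-1}$ nearest to $k$. This reaches the root with
$$O\Big(\sum_{i\le I}2^i\cdot2^s2^{-ia}\Big)=O\big(2^sn_s^{1/(2p)}\big)$$
edges. Summing over strata proves the claim. ∎

An *$(n,r,\mu)$-configuration* consists of $n$ nonempty sets $W_i$, each with $\mu K/n$ workers, whose neighborhoods $\{k:\mathrm{dist}(k,W_i)\le r-1\}$ are disjoint and together contain at most $K/2$ workers. Connectivity implies $rn\le K$.

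**Lemma 4 (clusters).** Some configuration has $r\mu^{1/p}n^a=\tilde\Omega(\mathcal M_p)$.

*Proof.* Let $\mathcal V$ be the maximum of $r\mu^{1/p}n^a$. Fix $r\in\{1,2,4,\dots,2^{J_0-1}\}$ and partition the workers as follows. Pick a remaining worker. Starting from radius $0$, grow a ball around it in increments of $2(r-1)$, until an increment at most doubles the number of remaining workers inside. The remaining workers in the smaller ball form a *core*. Those in the larger ball form a *piece*, which is removed.

Each piece has radius at most $2(r-1)J_0$ and at most twice the size of its core. Distinct cores are more than $2(r-1)$ apart.

Let $w_1\ge w_2\ge\cdots$ be the core sizes. For $j\ge2$, trim the first $j$ cores to size $w_j$ and keep the $\lfloor j/2\rfloor$ with the smallest neighborhoods. This is a configuration, so $w_j/K=O(\mathcal V^pr^{-p}j^{-1-ap})$. Hence, for every $n$, the first $n$ pieces miss at most a fraction $u_r=O(\mathcal V^pr^{-p}n^{-ap})$ of the workers.

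Taking the centers of these pieces at all $J_0$ scales gives
$$\mathrm{cl}_p(J_0n)^p\le\sum_r(4rJ_0)^pu_r=\tilde O(\mathcal V^pn^{-ap}).$$
It remains to treat fewer than $J_0$ centers. With $n=1$, two independent uniform workers are more than $4(r-1)J_0$ apart with probability at most $2u_r$. The same summation gives $\mathrm{cl}_p(1)=\tilde O(\mathcal V)$. Thus $\mathcal M_p=\tilde O(\mathcal V)$. ∎

## B Proof of Theorem 1

Let $B_j=B(c_j,2R_j)$ and $e'=e/(4Q(J+1))$. The rebuilding periods are nested, and the current iterate is within $R_j$ of $c_j$. So the interpolation points of level $j+1$ lie in $B_0\cap\dots\cap B_j$. Recall that $e\le R_j^p\le1$.

We argue on the event that every fresh sample meets the error bound of Lemma 3, scaled by the largest norm among its inputs. Rounding is treated at the end.

**Lemma 5.** For a constant $C_z$, every model satisfies
$$\|y_{j,\nu}-y^*(x_{j,\nu})\|\le e,\qquad\|z_j-z^*(c_j)\|\le C_z\,eR_j^{1-p},\tag{4}$$
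$$\|\hat U_j-\bar U_j\|\le(j+1)Qe'\ \text{ on }B_0\cap\dots\cap B_j,\qquad\|\hat b_j-\bar b_j\|\le(j+1)e'R_j^{1-p}.\tag{5}$$

*Proof.* Apply Lemma 1(b) to the difference between the data and a Taylor polynomial. This shows that (4) implies, on $B_j$,
$$\|\hat y_j-y^*\|+\|U_j^k-G_k^*\|\lesssim R_j^p,\qquad\|\nabla\hat y_j-\nabla y^*\|+\|\nabla U_j^k-\nabla G_k^*\|\lesssim R_j^{p-1}.\tag{6}$$
The hidden factors do not depend on $j$.

Both inner iterations contract by $1-1/\ell$ when averages are exact. At level $0$ the initial distances are $O(\epsilon^{-1/2})$, so (4) and (5) hold there. Assume them at level $j<J$.

In step 1, the initial distance to $y^*$ is $\lesssim R_j^p$. While this bound holds, (6) shows that the inputs of $\mathrm{Avg}_j$ are $\lesssim R_j^p$. For $C_1$ large the sampling error is then at most $e'$, and $\|\tilde G-\bar G\|\le e/4$ by (5). The distance therefore obeys $d^+\le(1-1/\ell)d+e/(4\ell)$. It never exceeds the larger of its initial value and $e/4$, and it ends below $e$.

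In step 2, the zero of $\bar b(c_{j+1},y_{j+1,0},\cdot)$ has norm at most $\ell$. It lies within $O(e)$ of $z^*(c_{j+1})$ and within $O(R_j)$ of $z_j$. The inputs of $\mathrm{Avg}_j$ are now $O(R_j)$, so the sampling error is at most $e'R_j^{1-p}$, and $\|\tilde b-\bar b\|\le eR_j^{1-p}/4$. The same recursion ends within $eR_j^{1-p}$ of that zero. This proves (4).

Interpolation reproduces polynomials of degree less than $p$, so
$$\hat U_{j+1}-\bar U_{j+1}=(\hat U_j-\bar U_j)+I_{j+1}(\text{sampling errors}).$$
The errors therefore add across levels. The same is true for $\hat b_{j+1}$, which proves (5). ∎

**Lemma 6.** On $B_j\cap B_{j+1}$,
$$\|\nabla D_j^k\|\lesssim R_j^p,\qquad\|\nabla\bar D_j-\nabla(\bar F_{j+1}-\bar F_j)\|\lesssim e.$$
On $B_J$ we have $\|\nabla\bar F_J-\nabla F\|\lesssim e$.

*Proof.* Rewrite (2) as
$$D_j^k=\big[\mathcal L_k(x,\hat y_{j+1},z_{j+1})-\mathcal L_k(x,\hat y_j,z_{j+1})-\langle b_j^k,\hat y_{j+1}-\hat y_j\rangle\big]-\langle z_{j+1}-z_j,\,G_k(x,\hat y_j)-U_j^k\rangle.$$
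The $(x,y)$-gradient of $\mathcal L_k$ is $O(1)$-Lipschitz for $\|z\|\le\ell$. By (6), the gradient of the bracket therefore equals
$$(\nabla\hat y_{j+1}-\nabla\hat y_j)^\top\big(b_k(x,\hat y_{j+1},z_{j+1})-b_j^k\big)$$
up to an error $\lesssim R_j^p$. The two factors are $\lesssim R_j^{p-1}$ and $\lesssim R_j$. In the last term, $\|z_{j+1}-z_j\|=O(R_j)$, and the other factor has derivative $\lesssim R_j^{p-1}$. This proves the first bound.

By (4), $\|\bar b_j\|=O(eR_j^{1-p})$. The data interpolated by $\bar U_j$ have norm at most $\ell e$, so $\|\nabla\bar U_j\|\lesssim e/R_j$. Substituting these into the average of (2) gives the second bound.

Finally, compare $\bar F_J$ with $F=\bar{\mathcal L}(x,y^*,z_J)$. Their gradients differ by
$$\lesssim R_J^p+R_J^{p-1}\|\bar b(x,y^*,z_J)\|\lesssim R_J^p<2^pe.\qquad∎$$

*Proof of Theorem 1.* **Correctness.** Keep all iterates and model data on a grid of mesh $2^{-O(\Lambda)}$. The ball $B_{j+1}$ contains $2^{O(d_x\Lambda)}$ grid points. The sample in step 4 is drawn after $D_j^k$ is fixed. A union bound therefore makes it accurate to within $e$ at all grid points of $B_j\cap B_{j+1}$, including the adaptively chosen iterates. With $\xi=C_1d_x\Lambda$, all samples in the run succeed with probability at least $0.95$.

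By Lemma 6, the sum (3) then satisfies $\|v-\nabla F\|\lesssim e$. This is at most $\sqrt\epsilon/8$ for $C_0$ large. So any output is correct, and every step decreases $F$ by at least $3\eta\sqrt\epsilon/8-O(\eta^2)\ge\eta\sqrt\epsilon/4$. The algorithm stops within its step limit.

**Cost.** Level $j+1$ is rebuilt $O(\epsilon^{-1/2}/R_j)$ times. Each rebuild uses $\lesssim1$ trees. Each tree has $\lesssim\mathcal M_pR_je^{-1/p}$ edges and carries $\lesssim d_y$ bits per edge, since partial sums are added on the way to the root. These levels cost $\lesssim d_y\mathcal M_p\epsilon^{-(p+1)/(2p)}$ in total. Level $0$ costs $\lesssim d_yK\epsilon^{-1/2}$, which is within the same bound by Lemma 2(a) and $K\le1/\epsilon$. The $\lesssim1/\epsilon$ evaluations of (3) cost $\lesssim K$ bits each.

**Precision.** Rounding to $2^{-O(\Lambda)}$ perturbs each quantity by much less than $e'$, which the estimates absorb. Steps are rounded toward zero. Local terms in an average over all workers may be arbitrarily large, but the averages $\bar G$, $\bar b$ and $\nabla\bar F_0$ that occur have norm $2^{O(\Lambda)}$. Adding the rounded terms modulo an integer with $O(\Lambda)$ bits thus recovers them. All messages have fixed lengths, so the cost bound also holds when a sample fails. ∎

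With unbiased local oracles of bounded variance, batches of size $2^{O(\Lambda)}$ give every local quantity to rounding accuracy, by Chebyshev's inequality and a union bound. So Theorem 1 also holds in the stochastic setting.

## C Proof of Theorem 2

Taking $C$ large makes $\Lambda$ larger than any given constant. Let $m=\lceil3\Lambda\rceil$ and $L=\lceil\log_2(1/\epsilon)\rceil$. Integers $N\ge1$ and $S\ge20$ will be chosen so that $T=NS+2$ satisfies $T+1\le2^L$.

The *passwords* are $P_1,\dots,P_N\in\{\pm1\}^m$. Put $P_0=\mathbf 1$ and $\Delta_t=P_{t-1}\odot P_t$, where $\odot$ is the coordinatewise product.

### C.1 A Function Whose Stationary Points Reveal $P_N$

The variables are a clock $u\in\mathbb R$ and registers $v_{j,i}\in\mathbb R^m$, for $0\le j\le L$ and $i\in\mathbb Z_8$. Let
$$H(a)=\int_{-\infty}^a(1-|s-1|)_+\,ds,\qquad\psi(a)=H(a)-H(a-4).$$
The window $\psi$ vanishes outside $(0,6)$, equals $1$ on $[2,4]$, and satisfies $|\psi'|\le\sqrt{2\psi}$.

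A *node* is a pair $\alpha=(j,i)$ with $0\le j\le L$ and $i\in\mathbb Z$. It has:

- level $j$, time $2^ji$, age $a_\alpha=u/2^j-i$ and weight $\psi_\alpha=\psi(a_\alpha)$;
- content $\xi_\alpha=v_{j,\,i\bmod8}/2^j$;
- stage $t(\alpha)=\min\{N,\max\{0,\lfloor2^ji/S\rfloor\}\}$ and password $P_\alpha=P_{t(\alpha)}$.

Nodes of stage $0$ are *free*. Draw an edge $\alpha\to\beta$ if $\beta\ne\alpha$ is not free, their windows in $u$ overlap, and one of the following holds:

- their levels differ by at most one, and the time of $\beta$ is at most that of $\alpha$;
- both have level $0$, and the time of $\beta$ exceeds that of $\alpha$ by one.

Each node has $O(1)$ edges. At any $u$, at most six nodes per level have nonzero weight, and they use distinct registers.

Let $\omega(\xi)=(1-4\|\xi\|^2)_+^2$, $\chi(\xi)=\|\xi\|^2/(1+\|\xi\|^2)$ and $\phi(u)=-u+(u-T)_+^2$. Put $o_\alpha=1$ for free nodes and $o_\alpha=\omega(\xi_\alpha-P_\alpha)$ otherwise. Define

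$$\mathcal F(u,v)=\phi(u)+\sum_{j,i}2^j\Big(\frac{\|v_{j,i}\|}{2^j}-\sqrt m\Big)_+^2+\sum_{\alpha=(j,i)}2^j\psi_\alpha\Big[2(1-o_\alpha)+\frac{o_\alpha}{18}\sum_{\beta:\,\alpha\to\beta}\psi_\beta\,\chi(\xi_\beta-P_\beta)\Big].\tag{7}$$

Informally, a correct register pulls its out-neighbors toward their passwords, and missing passwords push the clock back.

**Lemma 7.** There is $\eta_0=\Lambda^{-O(1)}$ such that $\|\nabla\mathcal F(u,v)\|\le\eta_0$ implies $\mathrm{sign}(v_{0,\,NS\bmod8})=P_N$.

*Proof.* Let $\theta=c/L^2$ and $\eta_0=c\theta^2/m^2$ for a small constant $c$. Call a node *strong* if $\psi_\alpha\ge\theta$, that is, if its age lies in $[a_0,6-a_0]$ with $a_0=\sqrt{2\theta}$. Call it *valid* if it is free or $\|\xi_\alpha-P_\alpha\|\le1/4$.

**Step 1: registers.** Let $\beta$ be strong and not free, with $r=\|\xi_\beta-P_\beta\|>0$. Differentiate (7) in its register, in the unit direction of $\xi_\beta-P_\beta$. There are three kinds of contributions:

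- The confining term contributes at least $(\|\xi_\beta\|-\sqrt m)_+^2/r$, by convexity.
- The bracket of $\beta$ contributes at least $16\theta r(1-4r^2)_+$, because at most 18 out-neighbors have nonzero weight.
- Each edge $\alpha\to\beta$ contributes at least $\psi_\alpha\theta\,o_\alpha r/(18(1+r^2)^2)$.

All are nonnegative, so each is at most $\eta_0$. The first gives $r<4\sqrt m$. The second gives $r\le\eta_0/\theta$ if $\beta$ is valid, and $o_\beta\le\eta_0/\theta$ otherwise. If $\alpha$ is strong and valid, the third gives $r=O(m^2\eta_0/\theta^2)\le1/4$. Thus validity propagates along edges between strong nodes.

**Step 2: a threshold in time.** Let $s$ be the largest time of a strong valid node, or $-\infty$ if there is none. We claim that every strong node $\beta$ of time at most $s$ is valid. Let $\alpha$ attain $s$ at level $j$, and let $\beta$ have level $j'$.

Suppose $j'\le j$. The nodes of time $s$ at levels $j,j-1,\dots,j'$ have ages between $a_\alpha$ and $a_\beta$, so they are strong. Validity passes down through them and then to $\beta$.

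For $j'>j$, use induction on $j'$. If $2a_\beta\le6-a_0$, the node with the same time at level $j'-1$ is strong, hence valid, and so $\beta$ is valid. Otherwise every strong node at level $j'-1$ is later than $\beta$, and it suffices to find a valid one. If $j'-1=j$, take $\alpha$. If $j'-1>j$, take the node with age in $[4,5)$. Its time is at most $u-8\cdot2^j<s$, so it is valid by induction.

**Step 3: the clock.** There are $O(L)$ nodes and edges of nonzero weight. A term involving a node that is not strong contributes $O(\sqrt\theta)$ to $\partial_u\mathcal F$. An edge between strong nodes contributes $O(\eta_0/\theta)$, since either $o_\alpha$ or $\chi(\xi_\beta-P_\beta)$ is that small. By Step 2, up to an error of $1/4$,
$$\partial_u\mathcal F=\phi'(u)+2\sum_{j=0}^L\Sigma_j,\qquad\Sigma_j=\sum_{i:\,2^ji>s}\psi'(u/2^j-i).$$
If $s=-\infty$, then $\Sigma_j=0$. Otherwise let $b$ be the age of the earliest level-$j$ node later than $s$. The sum telescopes to $\Sigma_j=\sum_{k=0}^3H'(b-k)$. This is nonnegative, and it equals $1$ for $b\in[1,4]$.

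Since $\phi'>1$ beyond $T+1$, we get $u\le T+1\le2^L$. The level-$L$ node with age in $[2,3)$ is then free and strong, so $u-s<3\cdot2^L$.

Suppose $u-s\ge2$. Then some $j\le L$ has $(u-s)/2^j\in[2,4)$. For this $j$ we have $\Sigma_j=1$, so $\partial_u\mathcal F\ge3/4$, a contradiction.

Hence $u-s<2$. A strong node later than $s$ would have time $s+1$ and force $u-s-1\ge a_0$. Then $(0,s)$ and $(0,s+1)$ would both be strong. The first is valid by Step 2, so the second is valid by Step 1, contradicting the choice of $s$.

So all strong nodes are valid, and $\sum_j\Sigma_j=O(L\sqrt\theta)$. It follows that $|\phi'(u)|<1$, so $u\in(T,T+1]$. The node $(0,NS)$ has age in $(2,3]$. It is strong, hence valid. ∎

### C.2 Distributing the Function

Take the configuration of Lemma 4. If $n\ge256m^3$, put $\delta=4\sqrt{m/n}$. Otherwise keep a single cluster and put $\delta=1$; this sets $n=1$ and loses a factor $\Lambda^{O(1)}$. In both cases,
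$$rn\,(\mu/\sqrt n)^{1/p}=\tilde\Omega(\mathcal M_p),\qquad\mu\delta\ge\mu/\sqrt n=\tilde\Omega(K^{-1/2}).\tag{8}$$
The second estimate follows from the first, $rn\le K$ and Lemma 2(a).

Let *Bob* be a set of $\lceil K/2\rceil$ workers outside all the neighborhoods, and let *Alice* be the remaining workers. Their fractions $\mu_A$ and $\mu_B$ are at least $1/3$.

**Inputs.** The passwords are independent and uniform. Put $D=\lfloor d_y/20\rfloor$. The workers receive three kinds of data.

1. *Shares.* For $t\in[N]$ and $P\in\{\pm1\}^m$, define a row $Z[t,P]$ of $1+tm$ bits. If $P=P_t$, the row is a flag $1$ followed by $P_1,\dots,P_t$ in binary. Otherwise it is zero. For each bit independently, Alice and Bob receive one element of $\mathbb Z_4$ each. The pair is uniform subject to its sum lying in $\{2,3\}$ exactly when the bit is $1$.
2. *Keys.* Bob receives independent uniform $q_1,\dots,q_N\in[2^D]$.
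3. *Hints.* The workers of $W_i$ receive tables $h_{i,t}:[2^D]\to\{\pm1\}^m$. Given the keys and passwords, all entries are independent, and all are uniform except $h_{i,t}(q_t)$. That entry has density $\ell_t(a)=1+\delta\langle a,\Delta_t\rangle$ relative to the uniform law. If $n=1$, use $\ell_t(a)=2^m\mathbf 1[a=\Delta_t]$ instead.

Put $\bar h_t=\frac1n\sum_ih_{i,t}(q_t)$. Call the hints *good* if every coordinate of every $\bar h_t\odot\Delta_t/\delta$ lies in $[1/2,3]$. By Hoeffding's inequality this fails with probability at most $2Nm\exp(-2m)\le0.01$. For $n>1$, the same holds if the bias of one stage is doubled.

**Smooth ingredients.** Fix three smooth functions, the last two applied coordinatewise:

- a radial cutoff $\kappa$ with values in $[0,1]$, equal to $1$ for norm at most $1/2$ and to $0$ for norm at least $2/3$;
- $\sigma$ with values in $[-1,1]$, equal to the sign for $|s|\ge1/4$;
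- $\mathrm{sat}$, equal to the identity on $[-4,4]$, constant near $\pm\infty$, with $|\mathrm{sat}'|\le1$.

Fix $N2^D$ unit vectors $\mathbf e(t,q)\in\mathbb R^{d_y}$ with pairwise inner products at most $1/2$ in absolute value. Normalized random sign vectors have this property with positive probability.

**Alice's function.** For a node $\alpha$ that is not free, the *relevant bits* of $Z[t(\alpha),P]$ are the flag and the positions of $P_\beta$, for edges $\alpha\to\beta$ with $t(\beta)\le t(\alpha)$. Encode Alice's shares of these bits, two signs per share, as a sign vector $\mathbf a_\alpha(P)$ padded to a common length $O(m)$.

Add variables $w_{j,i}$ of that length and $\zeta\in\mathbb R^m$. Define $\mathcal W(u,v)$ blockwise by
$$\mathcal W_{j,i}=2^j\sum_\alpha\kappa\Big(\frac{a_\alpha-3}6\Big)\sum_P\kappa(\xi_\alpha-P)\,\mathbf a_\alpha(P),$$
where $\alpha$ ranges over the nodes that use register $(j,i)$ and are not free. At most one summand is nonzero. For a number $M$ chosen below, set
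$$\Phi_A=M\Big(\sqrt{1+\|w-\mathcal W(u,v)\|^2}-1+\tfrac12\|\zeta\|^2\Big).$$

**Bob's function.** Let $\alpha=(j,i)$ be a node that is not free, and let $P$ be the sign vector nearest to $\xi_\alpha$. Given Bob's share, each relevant bit of $Z[t(\alpha),P]$ is a function of two of Alice's signs. Evaluate its multilinear extension at $\sigma(w_{j,\,i\bmod8}/2^j)$. This gives a flag $\hat Z\in[0,1]$ and, after rescaling, vectors $\hat P_{\alpha\beta}\in[-1,1]^m$.

The only edges not yet covered are $(0,tS-1)\to(0,tS)$ for $t\in[N]$. For these put $\hat P_{\alpha\beta}=P\odot\sigma(\zeta)$, with $P=\mathbf 1$ if $\alpha$ is free.

Let $\Phi_B$ be (7) with $P_\beta$ replaced by $\hat P_{\alpha\beta}$, and with $o_\alpha$ replaced by $\hat Z\,\omega(\xi_\alpha-P)$ for nodes that are not free. The factor $\omega$ vanishes near every point where $P$ changes, so $\Phi_B$ is continuously differentiable.

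Every level-$j$ block of $\mathcal W$, and every level-$j$ node term of $\Phi_B$, has the form $2^j\Psi(\cdot/2^j)$. Here $\nabla\Psi$ has norm and Lipschitz constant $m^{O(1)}$. Only $O(L)$ terms are active at any point. So some $Q_1=\Lambda^{O(1)}$, $Q_1\ge1$, bounds $\|\nabla\mathcal W\|$ and $\|\nabla_{w,\zeta}\Phi_B\|$. Set $M=100Q_1$ and $\eta_1=\eta_0/(4Q_1)$.

**Keys and cluster functions.** Define
$$Y(u)=\sum_{t=1}^N\kappa\big(2(u/S-t)\big)\,\mathbf e(t,q_t),\qquad\Phi_i(\zeta,y)=-M\sum_{t,q}\kappa\big(2(y-\mathbf e(t,q))\big)\,\langle h_{i,t}(q),\mathrm{sat}(\zeta)\rangle.$$
In each sum the supports are disjoint. Some $Q_2=\Lambda^{O(1)}$, $Q_2\ge1$, bounds $|\Phi_i|$, $\|\nabla\Phi_i\|$, and the Lipschitz constants of $\nabla\Phi_A$, $\nabla\Phi_B$ and $\nabla\Phi_i$. Neither $Q_1$ nor $Q_2$ depends on $N$ or $S$.

**Scaling.** Let $S_0$ be a large constant times $Mm/\eta_0$, and put
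$$\rho=\frac{4Q_2\sqrt\epsilon}{\eta_1\mu\delta},\qquad A=\frac{\rho\sqrt\epsilon}{\eta_1}=\frac{\mu\delta\rho^2}{4Q_2},\qquad S=\lceil S_0\rho^{1/p-1}\rceil,\qquad N=\Big\lfloor\frac1{4AS}\Big\rfloor.$$
By (8) and $K\Lambda^C\le1/\epsilon$, we have $\sqrt\epsilon\le\rho\le1$ and $N\ge1$. Since $A\ge\epsilon$, we also have $T+1\le2^L$. Moreover $N=\tilde\Omega(\epsilon^{-1/2}\rho^{-1/p})$, so
$$rnND=\tilde\Omega\Big(d_y\mathcal M_p\epsilon^{-\frac{p+1}{2p}}\Big).\tag{9}$$

Write $x=\rho\,(u,v,w,\zeta)$. This uses $O(\Lambda^2)$ coordinates, and any others are ignored. The instance is
$$g^{(k)}(x,y)=\tfrac12\|y\|^2-\mathbf 1[k\in\text{Bob}]\,\frac\rho{\mu_B}\langle y,Y(u)\rangle,$$
$$f^{(k)}(x,y)=A\Big(\mathbf 1[k\in\text{Alice}]\frac{\Phi_A}{\mu_A}+\mathbf 1[k\in\text{Bob}]\frac{\Phi_B}{\mu_B}+\sum_i\mathbf 1[k\in W_i]\frac{\Phi_i(\zeta,y/\rho)}{\mu\delta}\Big).$$
Each worker can form its functions from its own data.

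**Lemma 8.** For arbitrary shares, keys and hints, the instance satisfies Assumptions 1–4. If the shares encode $Z$ and the hints are good, then $\|\nabla F(x)\|^2\le\epsilon$ implies $\mathrm{sign}(v_{0,\,NS\bmod8})=P_N$.

*Proof.* Assumption 1 is immediate. The choice of $A$ makes $\nabla f^{(k)}$ $1$-Lipschitz and gives $\|\nabla_2f^{(k)}\|\le\rho/4$. For $1\le i\le p$, the $i$-th derivative of $\rho Y(u)$ in $x$ is $O(\rho(\rho S)^{-i})=O(1/S_0)$, which gives Assumption 3.

We have $y^*(x)=\rho Y(u)$. The point $Y(u)$ lies on a segment from $0$ to some $\mathbf e(t,q_t)$, and this segment is at distance at least $\sqrt3/2$ from every other codeword. Hence $F=A\Phi$, where
$$\Phi=\Phi_A+\Phi_B-M\langle\mathcal H(u),\mathrm{sat}(\zeta)\rangle,\qquad\mathcal H(u)=\sum_t\kappa\big(2(Y(u)-\mathbf e(t,q_t))\big)\frac{\bar h_t}\delta.$$
Here $y^*(0)=0$, $F(0)=0$ and $F\ge-A(T+1)-1/4\ge-1$. This gives Assumption 4.

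Now suppose $\|\nabla F\|^2\le\epsilon$, that is, $\|\nabla\Phi\|\le\eta_1$. The $w$-derivative and $M=100Q_1$ give $\|w-\mathcal W\|<1/8$. The $\zeta$-derivative gives $\|\zeta-\mathcal H\odot\mathrm{sat}'(\zeta)\|<1/8$. Good hints have $\|\mathcal H\|_\infty\le3$. So $\|\zeta\|_\infty<4$, and therefore $\|\zeta-\mathcal H\|<1/8$.

We claim that $\Phi_B=\mathcal F$ on the open set where $\|w-\mathcal W\|<1/8$ and $\|\zeta-\mathcal H\|<1/8$. Whenever $\psi_\alpha\,\omega(\xi_\alpha-P)\ne0$, Bob reads $\mathbf a_\alpha(P)$ exactly, and so decodes the true bits. An edge $(0,tS-1)\to(0,tS)$ is active only for $u\in(tS,tS+5)$. There $\mathcal H=\bar h_t/\delta$, so $\sigma(\zeta)=\Delta_t$. This proves the claim.

On that set, the $(u,v)$-gradient of $\Phi_A$ is $-\nabla\mathcal W^\top\nabla_w\Phi$. Also $\|\mathcal H'\|_\infty=O(1/S)$. Hence
$$\|\nabla\mathcal F\|\le(1+Q_1)\eta_1+O(Mm/S)\le\eta_0,$$
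and Lemma 7 applies. ∎

### C.3 Removing One Stage of Hints

Suppose a protocol solves (1) at cost $\mathcal C\le rnND/\Lambda^4$. In particular $\mathcal C\le2^\Lambda$. Call the sign vector in Lemma 8 its *guess*.

**Lemma 9.** There is a stage $t$ such that, if all the tables $h_{i,t}$ are replaced by uniform ones, the guess still equals $P_N$ with probability at least $3/4$.

*Proof.* Let $\mathcal Z$ consist of the coins, passwords and shares. Write $h_i=(h_{i,t})_t$. Let $\Pi$ be the full transcript together with the guess. The headers allow any list of messages to be encoded prefix-free in $O(1+\text{its cost})$ bits. Probabilities refer to the distribution of Section C.2 until Step 4.

**Step 1: cheap cuts.** Each link crosses at most two of the cuts $\{k:\mathrm{dist}(k,W_i)\le s\}$, for $i\in[n]$ and $0\le s<r$. So for some $s$, the lists $\Pi_i$ of messages crossing these cuts have entropies satisfying
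$$\sum_iH(\Pi_i)=O(n+\mathcal C/r).$$

Given $\mathcal Z$, a transcript occurs exactly when each worker's input is consistent with its view. Thus
$$\{\Pi=\pi\}=\{q\in\mathcal Q_\pi\}\cap\bigcap_i\{h_i\in\mathcal B_{i,\pi}\}.$$
The set $\mathcal B_i=\mathcal B_{i,\Pi}$ depends only on $\mathcal Z$ and the view of $W_i$. The inside of the $i$-th cut contains no worker of Bob and no other cluster. So $\mathcal B_i$ is a function of $(\mathcal Z,h_i,\Pi_i)$.

**Step 2: few entries are exposed.** Fix $t$ and let $\mathcal S_t=(\mathcal Z,q_{<t},(h_{i,>t})_i)$. Given $\mathcal S_t$ and $q_t$, the variables $q_{>t},h_1,\dots,h_n$ are independent. Let $\nu_i$ be the law of $h_i$ given $\mathcal S_t$, with $h_{i,t}$ replaced by a uniform table. For $q'\in[2^D]$ define
$$\vartheta_i(q')=\mathbb E_{\nu_i}\big[\ell_t(h_{i,t}(q'))-1\,\big|\,\mathcal B_i\big].$$
Call $q'$ *exposed* for $(i,t)$ if $|\vartheta_i(q')|>2^{-\Lambda}$.

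Under $\nu_i$ the entries of $h_{i,t}$ are independent and uniform. After conditioning on $\mathcal B_i$, their relative entropies from uniform therefore sum to at most $\log(1/\nu_i(\mathcal B_i))$. An exposed entry is at total variation distance more than $2^{-m-\Lambda}$ from uniform. By Pinsker's inequality, at most $4^{m+\Lambda}\log_2(1/\nu_i(\mathcal B_i))$ entries are exposed.

The true conditional law of $h_i$ has density at most $2^m$ relative to $\nu_i$, and $\Pi$ takes at most $2^{O(\mathcal C+1)+m}$ values. A union bound gives $\log_2(1/\nu_i(\mathcal B_i))=O(\mathcal C+m+D)$, except with probability $2^{-D}$. In that case at most $2^{O(\Lambda)}\le2^{D/2}$ entries are exposed.

**Step 3: the true key is rarely exposed.** Let $\pi_{i,t}$ be the probability that $q_t$ is exposed for $(i,t)$. The exposed set is a function of $(\mathcal Z,q_{<t},h,\Pi_i)$. By Fano's inequality,
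$$H(q_t\mid\mathcal Z,q_{<t},h,\Pi_i)\le1+D-\tfrac D2(\pi_{i,t}-2^{-D}).$$
Summing over $t$ gives
$$\tfrac D2\sum_t(\pi_{i,t}-2^{-D})\le N+I(q;h\mid\mathcal Z)+H(\Pi_i).$$

The mutual information is at most the total relative entropy of the $Nn$ planted entries from uniform. Each contributes $O(\delta^2m)$, so the total is $O(Nm^2)$. Now sum over $i$, and use Step 1 and $D\ge\Lambda^6$. Some stage $t$ satisfies
$$\sum_i\pi_{i,t}=O\Big(\frac{nm^2}D+\frac{\mathcal C}{rND}\Big)=O(n\Lambda^{-4}).\tag{10}$$

**Step 4: changing the distribution.** Fix this $t$ and write $\vartheta_i=\vartheta_i(q_t)$. Let $\mathbb P_\iota$ be the law of $(\mathcal S_t,q_t,\Pi)$ when $\ell_t$ is replaced by $1+\iota(\ell_t-1)$. So $\mathbb P_1$ is the original law, and $\mathbb P_0$ has uniform tables at stage $t$. By the product structure in Steps 1 and 2,
$$\frac{d\mathbb P_\iota}{d\mathbb P_0}=\prod_i(1+\iota\vartheta_i).$$

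If $n=1$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le2^{-\Lambda}+\pi_{1,t}\le0.1$.

If $n>1$, then $|\vartheta_i|\le\delta m\le1/4$, and $\mathbb P_2$ is well defined. By (10),
$$\sum_i\mathbb E_1\vartheta_i^2\le n4^{-\Lambda}+\delta^2m^2\,O(n\Lambda^{-4})=O(1/\Lambda).$$
The Hellinger affinity of $\mathbb P_0$ and $\mathbb P_2$ is
$$\mathbb E_0\prod_i\sqrt{1+2\vartheta_i}=\mathbb E_1\prod_i\sqrt{1-\frac{\vartheta_i^2}{(1+\vartheta_i)^2}}\ge1-2\sum_i\mathbb E_1\vartheta_i^2.$$
Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_2)\le0.1$.

By Lemma 8, the guess is correct with probability at least $0.89$ under $\mathbb P_1$, and also under $\mathbb P_2$ when $n>1$. So it is correct with probability at least $0.79$ under $\mathbb P_0$. ∎

### C.4 Completing the Proof

We use the lower bound for unique disjointness [26]. Two parties hold subsets of a universe of size $U$, promised to share at most one element. Any public-coin protocol that decides whether they intersect, with error at most $1/3$, uses $\Omega(U)$ bits.

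*Proof of Theorem 2.* Take $t$ from Lemma 9, and let the two parties hold $X,X'\subseteq\{\pm1\}^m$. They multiply both sets by a public uniform sign vector, so that a common element, if there is one, is uniform. This element will serve as $P_t$.

They publicly sample $P_1,\dots,P_{t-1}$, the increments $\Delta_{t+1},\dots,\Delta_N$, all keys and all hints. This is possible because the tables of stage $t$ are now uniform, so no hint depends on $\Delta_t$. The rows $Z[t',\cdot]$ with $t'<t$ are public, and their shares are sampled publicly.

Each candidate $P$ for $P_t$ determines the whole password sequence. For $t'\ge t$, each row of $Z[t',\cdot]$ corresponds to exactly one candidate $P$. Each bit of that row is therefore a product $bb'$, where $b$ is $\mathbf 1[P\in X]$ times a public bit and $b'=\mathbf 1[P\in X']$.

For each such bit, the parties draw a fresh public uniform $\varrho\in\mathbb Z_4$. According to a fresh public fair coin, they take as their shares
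$$(\varrho+b,\ b'-\varrho)\qquad\text{or}\qquad(\varrho-b,\ 1-b'-\varrho).$$
The sum is uniform on $\{2,3\}$ if $bb'=1$, and uniform on $\{0,1\}$ otherwise. The first share is uniform and independent of the sum. So if the sets intersect, the inputs have exactly the distribution of Lemma 9.

The first party simulates Alice and the second simulates Bob. They repeatedly announce the next round, if any, in which their side would send a message across, and advance to the earlier one. By Lemma 8 the cost is at most $\mathcal C$ even when the sets are disjoint. Hence at most $\mathcal C$ rounds carry messages, and round numbers above $2^{\mathcal C}$ can be ignored.

Finally they announce the guess, convert it into a candidate for $P_t$, and check whether it lies in both sets. They never err on disjoint sets, and they find an intersection with probability at least $3/4$. The simulation uses $O(\mathcal C^2+m)=O(4^\Lambda)$ bits, while the universe has size $2^m\ge8^\Lambda$. This contradicts [26].

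Therefore $\mathcal C>rnND/\Lambda^4$, and (9) proves the theorem. ∎
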